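# A quantitative Sard theorem and the smoothed complexity of nonsmooth DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear perturbation is shown to replace the regularity assumptions usually imposed in difference-of-convex (DC) optimization. For any two proper, convex, lsc components and almost every perturbation, bounded runs of DCA converge, and so do the proximal points along bounded runs of the gradient method on the DC envelope. For $L$-Lipschitz components, a compact convex feasible set in $\mathbb R^n$ of diameter $D$, and a perturbation uniform in a ball of radius $\sigma\le L$, a cutting-plane method certifies global optimality to accuracy $\varepsilon\le\sigma D$ in $(CL/\sigma)^{n/2}\log(2\sigma D/\varepsilon)$ expected oracle calls. For small $\sigma/L$ and $\varepsilon/(\sigma D)$ this is optimal among methods that never err, up to the absolute constant $C$. On bounded domains with a Lipschitz concave part, DCA also has expected complexity logarithmic in $1/\varepsilon$, with a constant exponential in $n$. The upper bounds rest on a volume inequality for approximate subdifferentials.

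## I. Introduction

This paper studies the family of DC problems

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi_a(x):=g(x)-h(x)-\langle a,x\rangle, \tag{P}$$

indexed by a *tilt* $a\in\mathbb R^n$. The functions $g$ and $h$ are proper, convex and lsc, and $\infty-\infty=\infty$. A point $x$ is *stationary* if $a\in\partial g(x)-\partial h(x)$.

The standard local method is DCA [3], recalled in Algorithm 1. Themelis, Hermans and Patrinos [1], and independently Sun and Sun [2], proposed instead to minimize the *DC envelope*, the difference of the Moreau envelopes of the two components. Its gradient is $\gamma^{-1}$-Lipschitz even when both components are nonsmooth. A gradient step on it is the two-prox iteration

$$u^k=\operatorname{prox}_{\gamma h}(s^k),\qquad v^k=\operatorname{prox}_{\gamma g}(s^k+\gamma a),\qquad s^{k+1}=s^k+\lambda(v^k-u^k), \tag{1}$$

with $\gamma>0$ and $0<\lambda<2$.

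In this generality, the guarantees for both methods are stationarity of cluster points and a sublinear rate. For DCA that rate is tight [6], [7]. Convergence of the whole sequence and faster rates are obtained under a Kurdyka–Łojasiewicz (KL) inequality [4], [5]. Global methods [9] are in a similar position. They need on the order of $\varepsilon^{-n/2}$ evaluations in the worst case, and the estimates that explain better behavior assume a smooth nondegenerate minimizer [10].

For semialgebraic problems, strong regularity properties hold for almost every tilt [11], [12]. We ask what a tilt achieves when nothing is known beyond convexity of $g$ and $h$. We measure this as in smoothed analysis [13]: the components are arbitrary, and the running time on the tilted problem is averaged over $a$.

---

**Algorithm 1** DCA for problem (P)

Given $x^0\in\operatorname{dom}g$, for $k=0,1,\dots$ choose

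$$\eta^k\in\partial h(x^k),\qquad x^{k+1}\in\operatorname{argmin}\,\{g-\langle\eta^k+a,\cdot\rangle\}.$$

**Note:** the *gap* is $t_k:=g(x^k)-g(x^{k+1})-\langle\eta^k+a,x^k-x^{k+1}\rangle$.

---

**Algorithm 2** Cutting planes for (P) over a compact convex set $X$, with $L$-Lipschitz $g$ and $h$

Given $x^0\in X$ and $\varepsilon>0$, for $k=0,1,\dots$

1. Choose an affine $\ell_k\le g$ with $\ell_k(x^k)\ge g(x^k)-\varepsilon/8$, and set $g_k:=\max_{i\le k}\ell_i$.
2. Choose a convex $L$-Lipschitz $h_k\ge h$ that agrees with $h$ at $x^0,\dots,x^k$.
3. Choose $x^{k+1}\in\operatorname{argmin}_X\{g_k-h_k-\langle a,\cdot\rangle\}$.
4. Set $t_{k+1}:=(g-g_k)(x^{k+1})+(h_k-h)(x^{k+1})$. Return $x^{k+1}$ if $t_{k+1}\le\varepsilon$.

**Note:** $h_k=h$ gives classical outer approximation [8], [9]. Black-box choices are given in Section IV-B.

---

### A. Contributions

*a) A Sard theorem for DC functions.* Consider the points that are stationary up to an error $t$, with subgradients in a fixed ball. Their costs can be covered by intervals of length $3t$ whose number, integrated over $a$, is bounded independently of $t$ (Theorem 6). For almost every tilt there are finitely many exactly stationary points of this kind. Convergence of bounded runs follows without KL, smoothness or strong convexity assumptions (Theorem 8).

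*b) Logarithmic smoothed complexity of DCA.* Let $\operatorname{dom}g$ have diameter at most $D$, and let the subgradients of $h$ on it be bounded by $L$. For a tilt uniform in a ball of radius $\sigma\le L$, the expected number of iterations with gap above $\varepsilon\le LD$ is at most $(CL/\sigma)^n\log(2LD/\varepsilon)$ (Theorem 9). The starting point may depend on the tilt. Iteration (1) with a fixed stepsize satisfies no such bound (Example 7).

*c) The smoothed complexity of global DC optimization.* For Lipschitz components on a compact convex set, Algorithm 2 stops after $(CL/\sigma)^{n/2}\log(2\sigma D/\varepsilon)$ expected iterations, without knowing $\sigma$ (Theorem 11). Theorem 12 gives a matching lower bound for methods that are correct on all inputs, even with proximal and higher-order oracles. These results count oracle calls, and not the arithmetic cost of step 3.

The tools come from convex geometry. The cells of Section III are a functional version of the Macbeath regions used by Ewald, Larman and Rogers [15]. Fu, Pokorný and Rataj [16] built on that work to bound the Minkowski content of the subdifferential graph of a DC function. Qualitative finiteness of the stationary set for almost every tilt is closely related to their theorem, and we do not claim it as a new phenomenon. Pairing Macbeath regions with polar volumes appears in [17], and integrating the Hessian determinant of a logarithmic Laplace transform is an idea of Klartag [18]. Coverings of near-critical values go back to Yomdin [14] in the smooth case. To our knowledge, the covering bound for DC functions and the smoothed complexity bounds are new.

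### B. Paper organization

Section II collects background material. Section III proves the volume inequality and the Sard theorem, and explains why the DC envelope does not yield them. Section IV analyzes the algorithms, and Section V gives lower bounds. Section VI lists what remains open.

## II. Notation and known facts

The closed unit ball is $\mathbb B$, the Lebesgue measure of a set $S$ is $|S|$, and $\omega:=|\mathbb B|$. The polar of $S$ is $S^\circ$ and its indicator function is $\iota_S$. The symbol $\mathbb E_\sigma$ denotes the average over $a\in\sigma\mathbb B$. The letter $C$ denotes absolute constants, independent of $n$.

For a proper, convex, lsc function $f$ with conjugate $f^*$, and for $t\ge0$, let

$$F_f(x,\xi):=f(x)+f^*(\xi)-\langle\xi,x\rangle,\qquad \partial_tf(x):=\{\xi: F_f(x,\xi)\le t\}.$$

The function $F_f$ is nonnegative, jointly lsc, and convex in each argument. Moreover, $\xi\in\partial_tf(x)$ iff $f\ge f(x)+\langle\xi,\cdot-x\rangle-t$. We call $q$ a *summand* of $f$ if $q$ and $f-q$ are both real valued and convex.

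**Fact 1** (Approximate subdifferentials). *Let $f:\mathbb R^n\to\mathbb R$ be convex and $t>0$.*

1. *The set $\partial_tf(x)$ is nonempty, compact and convex. It has interior points if $\operatorname{dom}f^*$ does. If $f$ is $L$-Lipschitz, then $\operatorname{dom}f^*\subseteq L\mathbb B$.*
2. *If $\xi_0\in\partial f(x)$ and $\alpha\ge1$, then $\partial_{\alpha t}f(x)\subseteq\xi_0+\alpha(\partial_tf(x)-\xi_0)$.*
3. *If $q$ is a summand of $f$, then a translate of $\partial_tq(x)$ lies in $\partial_tf(x)$.*

Item 2 and the claim on interior points follow from convexity of $F_f(x,\cdot)$. For item 3, translate by a subgradient of $f-q$ at $x$.

**Fact 2** (Volume estimates). *Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior.*

1. *$|K-K|\le4^n|K|$* [19].
2. *If $K=-K$, then $|K|\,|K^\circ|\ge\pi^n/n!$* [20].
3. *If a probability density with bounded support and covariance $\Sigma$ is at most $1/Z$, then $Z^2\le(2\pi e)^n\det\Sigma$.*

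Item 3 holds because the entropy is at least $\log Z$ and at most that of a Gaussian with covariance $\Sigma$ [21, Thm. 8.6.5].

## III. A quantitative Sard theorem

The basic estimate comes from smoothing a convex function by a logarithmic Laplace transform. Unlike the Moreau envelope, this smoothing involves no choice of metric.

**Lemma 3** (Volume inequality). *If $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, then for all $t>0$*

$$\int_{\mathbb R^n}|\partial_tf(x)|^2\,dx\le\Big(\frac{2\pi e^3t}{n}\Big)^n\omega L^n .$$

*Proof.* If $\operatorname{dom}f^*$ has empty interior, the integrand vanishes. Otherwise set $\tau:=t/n$ and

$$\Lambda(x):=\tau\log\int e^{(\langle x,\xi\rangle-f^*(\xi))/\tau}\,d\xi .$$

Since $f^*$ is bounded below and has bounded domain, $\Lambda$ is finite and smooth. Consider the probability density $e^{-F_f(x,\cdot)/\tau}/Z(x)$, where $Z(x)$ is the normalizing constant. Its mean is $\nabla\Lambda(x)$ and its covariance is $\tau\nabla^2\Lambda(x)\succ0$.

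This density is at most $1/Z(x)$, and $Z(x)\ge e^{-n}|\partial_tf(x)|$. Fact 2.3 therefore gives

$$|\partial_tf(x)|^2\le e^{2n}(2\pi e\tau)^n\det\nabla^2\Lambda(x).$$

The map $\nabla\Lambda$ is injective with values in $L\mathbb B$, so $\int\det\nabla^2\Lambda\le\omega L^n$. ∎

To turn this estimate into a counting tool, we attach to each point a region on which every summand of $f$ is almost affine.

**Definition 4** (Cells). Let $t>0$, and let $f$ be convex and Lipschitz with $\operatorname{int}\operatorname{dom}f^*\neq\emptyset$. The *local norm* and the *cell* at $x$ are

$$\|d\|_x:=\max_{\xi,\xi'\in\partial_tf(x)}\langle\xi-\xi',d\rangle,\qquad U(x):=\{z:\|z-x\|_x\le t/64\}.$$

The *cell measure* is

$$\mu(S):=n!\Big(\frac{256}{\pi t}\Big)^n\int_S|\partial_{2t}f(z)|\,dz .$$

**Lemma 5** (Basic properties of cells). *In the setting of Definition 4, let $q$ be a summand of $f$.*

1. *If $\|d\|_x<t$ and $\zeta\in\partial_tq(x)$, then*
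$$|q(x+d)-q(x)-\langle\zeta,d\rangle|\le\|d\|_x .$$
*In particular, $\partial_tq(x)\subseteq\partial_{65t/64}\,q(z)\subseteq\partial_{2t}q(z)$ for all $z\in U(x)$.*
2. *If $q\ge0$ and $\|d\|_x<t/2$, then $q(x)\le2q(x+d)+2\|d\|_x$.*
3. *If $U(x)\cap U(x')\ne\emptyset$, then $\|x'-x\|_x\le t/16$.*
4. *$\mu(U(x))\ge1$ for all $x$.*
5. *If $L_f$ and $L_q$ are Lipschitz constants of $f$ and $q$, then, with $C_0:=1024e^3$,*
$$\int|\partial_{2t}q(z)|\,d\mu(z)\le C_0^n\,\omega\,(L_fL_q)^{n/2}.$$

*Proof.*

*Item 1.* Let $w:=\|d\|_x$. By Fact 1.3, $\langle\zeta'-\zeta'',d\rangle\le w$ for all $\zeta',\zeta''\in\partial_tq(x)$. Pick $\zeta_0\in\partial q(x)$ and $\zeta_1\in\partial q(x+d)$. Then

$$\beta:=F_q(x,\zeta_1)=q(x)-q(x+d)+\langle\zeta_1,d\rangle\le\langle\zeta_1-\zeta_0,d\rangle .$$

If $\beta>t$, Fact 1.2 bounds the right-hand side by $(\beta/t)w<\beta$, which is impossible. Hence both $\zeta_0$ and $\zeta_1$ lie in $\partial_tq(x)$. The difference $q(x+d)-q(x)$ lies between $\langle\zeta_0,d\rangle$ and $\langle\zeta_1,d\rangle$, and each of these is within $w$ of $\langle\zeta,d\rangle$. This proves the estimate. It also gives $F_q(x+d,\zeta)\le t+w$, hence the inclusions.

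*Item 2.* For $\zeta\in\partial q(x)$, item 1 and the subgradient inequality give

$$0\le q(x+2d)\le q(x)+2\langle\zeta,d\rangle+2\|d\|_x\le2q(x+d)-q(x)+2\|d\|_x .$$

*Item 3.* Let $z$ lie in both cells and let $\xi\in\partial_tf(x)$. The function $F_f(\cdot,\xi)$ is a nonnegative summand of $f$, and by item 1 its value at $z$ is at most $65t/64$. Item 2, applied at $x'$, gives $F_f(x',\xi)\le3t$. Thus $\partial_tf(x)\subseteq\partial_{3t}f(x')$, and Fact 1.2 yields $\|\cdot\|_x\le3\|\cdot\|_{x'}$. Therefore

$$\|x'-x\|_x\le\|z-x\|_x+3\|z-x'\|_{x'}\le t/16 .$$

*Item 4.* With $K:=\partial_tf(x)$ we have $U(x)=x+\frac t{64}(K-K)^\circ$. Facts 2.1 and 2.2 give $|U(x)|\,|K|\ge(\pi t/256)^n/n!$. By item 1, $K\subseteq\partial_{2t}f(z)$ for all $z\in U(x)$.

*Item 5.* By the Cauchy–Schwarz inequality and Lemma 3, the integral is at most

$$n!\Big(\frac{256}{\pi t}\Big)^n\Big(\frac{4\pi e^3t}{n}\Big)^n\omega\,(L_fL_q)^{n/2}.$$

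It remains to use $n!\le n^n$. ∎

By item 4, the measure $\mu(S)$ bounds the number of disjoint cells inside $S$. The bound in item 5 does not depend on $t$, and this is the source of every logarithmic estimate below.

For $L>0$ and $t\ge0$, define the set of approximately stationary points

$$S_t^L(a):=\big\{x:\ a\in(\partial_tg(x)\cap L\mathbb B)-(\partial_th(x)\cap L\mathbb B)\big\}.$$

For a fixed tilt and $n\ge3$, the stationary values can fill an interval even when the components are $C^2$ [22]. On average over the tilt, the situation is very different.

**Theorem 6** (Near-stationary values). *Let $g,h$ be proper, convex and lsc, and let $L>0$. For each $t\ge0$ there is a Borel function $N_t:\mathbb R^n\to[0,\infty]$ with*

$$\int_{\mathbb R^n}N_t(a)\,da\le(12C_0L)^n\omega \tag{2}$$

*such that, for every $a$:*

1. *if $t>0$, the set $\varphi_a(S^L_t(a))$ is covered by at most $N_t(a)$ intervals of length $3t$;*
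2. *the set $S_0^L(a)$ has at most $N_0(a)$ elements.*

*Proof.* We may assume that $L\mathbb B$ meets both $\operatorname{dom}g^*$ and $\operatorname{dom}h^*$, since otherwise all the sets are empty. The functions $\bar g:=(g^*+\iota_{L\mathbb B})^*$ and $\bar h:=(h^*+\iota_{L\mathbb B})^*$ are then real valued, convex and $L$-Lipschitz. If $\xi\in\partial_tg(x)\cap L\mathbb B$, then

$$g(x)-t\le\langle\xi,x\rangle-g^*(\xi)\le\bar g(x)\le g(x),$$

so $\xi\in\partial_t\bar g(x)$. The same holds for $h$. In particular, $\bar\varphi_a:=\bar g-\bar h-\langle a,\cdot\rangle$ differs from $\varphi_a$ by at most $t$ on $S^L_t(a)$.

Let $q:=L\sqrt{1+\|\cdot\|^2}$. For $t>0$, apply Definition 4 to the $3L$-Lipschitz function $f:=\bar g+\bar h+q$, and set

$$W_t(a):=\{z: a\in\partial_{2t}\bar g(z)-\partial_{2t}\bar h(z)\},\qquad N_t(a):=\mu(W_t(a)).$$

The graph of $W_t$ is closed, so $N_t$ is Borel. By Facts 1.3 and 2.1,

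$$|\partial_{2t}\bar g(z)-\partial_{2t}\bar h(z)|\le4^n|\partial_{2t}f(z)| .$$

Tonelli's theorem and Lemma 5.5, applied to $f$ itself, now give (2).

If $x\in S^L_t(a)$, then $U(x)\subseteq W_t(a)$ by Lemma 5.1. Hence at most $N_t(a)$ points of $S_t^L(a)$ can have pairwise disjoint cells.

*Item 1.* Let $x\in S_t^L(a)$. Applying Lemma 5.1 to $\bar g$ and $\bar h$ gives $|\bar\varphi_a-\bar\varphi_a(x)|\le t/32$ on $U(x)$. Points of $S_t^L(a)$ whose $\bar\varphi_a$-values differ by more than $t/2$ therefore have disjoint cells. Taking a maximal family of such points, we cover $\bar\varphi_a(S_t^L(a))$ by at most $N_t(a)$ intervals of length $t$. Extend each interval by $t$ on both sides.

*Item 2.* If $U(x)$ meets $U(x')$, then Lemmas 5.3 and 5.1 give

$$q(x')-q(x)-\langle\nabla q(x),x'-x\rangle\le t/16 .$$

Since $q$ is strictly convex, any finite set of distinct points has disjoint cells for all small $t$. As $S_0^L(a)\subseteq S_t^L(a)$, the function $N_0:=\liminf_jN_{2^{-j}}$ bounds the cardinality of $S_0^L(a)$. It satisfies (2) by Fatou's lemma. ∎

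### A. Connections with the DC envelope

The gradient of the DC envelope of (P) is

$$s\mapsto\gamma^{-1}\big(\operatorname{prox}_{\gamma h}(s)-\operatorname{prox}_{\gamma g}(s+\gamma a)\big).$$

Since this map is Lipschitz, one might hope to deduce Theorem 6 from the area formula. That argument would perturb the right-hand side of the stationarity equation. The tilt instead enters inside a proximal mapping, which can absorb it completely.

**Example 7.** Fix $\gamma>0$ and $0<\delta\le\gamma/2$. On $\mathbb R$, let $g=|\cdot|+\iota_{[-1,1]}$ and $h=|\cdot-\delta|$. For all $|a|\le1/2$ and $|s|\le\gamma/2$,

$$\operatorname{prox}_{\gamma g}(s+\gamma a)=0,\qquad\operatorname{prox}_{\gamma h}(s)=\delta .$$

Starting from $s^0=0$, iteration (1) therefore keeps the residual $|u^k-v^k|=\delta$ for at least $\gamma/(4\delta)$ steps, whatever the tilt in $[-1/2,1/2]$. The diameter of $\operatorname{dom}g$ and the Lipschitz constant of $h$ do not depend on $\delta$. Thus, for fixed $\gamma$, the smoothed complexity of reaching residual $\varepsilon$ with (1) is at least of order $1/\varepsilon$.

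## IV. The algorithms

We first deduce convergence of the two local methods. No assumption is added to those in (P).

**Theorem 8.** *Let $g,h$ be proper, convex and lsc. For all $a$ outside a Lebesgue null set depending only on $g$ and $h$, the following hold.*

1. *In every infinite run of Algorithm 1 with $(x^k,\eta^k)$ bounded, $x^k$ converges to a stationary point.*
2. *In every run of (1) with $(s^k)$ bounded, $u^k$ and $v^k$ converge to the same stationary point.*

*Proof.* By Theorem 6, for almost every $a$ the sets $S_0^L(a)$, $L\in\mathbb N$, are all finite. Fix such an $a$. A bounded sequence with vanishing increments and finitely many cluster points converges, so it suffices to check these properties.

*Item 1.* For $k\ge1$ we have $\varphi_a(x^k)=g(x^k)+h^*(\eta^k)-\langle\eta^k+a,x^k\rangle$. This is bounded below along a bounded run, because $g$ and $h^*$ have affine minorants. Moreover,

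$$\varphi_a(x^k)-\varphi_a(x^{k+1})=F_g(x^k,\eta^k+a)+F_h(x^{k+1},\eta^k), \tag{3}$$

so both terms on the right tend to zero.

Choose $L\in\mathbb N$ larger than $\sup_k\|\eta^k\|+\|a\|$, and let $(x,x',\eta)$ be a cluster point of $(x^k,x^{k+1},\eta^k)$. By lower semicontinuity of $F_g$ and $F_h$, both $x$ and $x'$ belong to $\partial g^*(\eta+a)\cap\partial h^*(\eta)$. This is a convex subset of the finite set $S_0^L(a)$, so $x=x'$. Hence the increments vanish and all cluster points lie in $S_0^L(a)$.

*Item 2.* Each step decreases the envelope by at least $\frac{\lambda(2-\lambda)}{2\gamma}\|u^k-v^k\|^2$, by the descent lemma [1]. The envelope is continuous and $(s^k)$ is bounded, so $u^k-v^k\to0$. Nonexpansiveness gives $\|u^{k+1}-u^k\|\le\lambda\|u^k-v^k\|\to0$. The subgradients $(s^k-u^k)/\gamma\in\partial h(u^k)$ and $(s^k-v^k)/\gamma+a\in\partial g(v^k)$ are bounded, and their difference tends to $a$. All cluster points of $(u^k)$ therefore lie in a single set $S_0^L(a)$. ∎

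### A. Smoothed complexity of DCA

**Assumption I.** The function $g$ is proper, convex and lsc, and $\operatorname{dom}g$ has diameter at most $D$. The function $h$ is real valued and convex, and its subgradients on $\operatorname{dom}g$ have norm at most $L$.

**Theorem 9.** *Suppose that Assumption I holds, and let $0<\sigma\le L$ and $0<\varepsilon\le LD$. There is a Borel function $T_\varepsilon$ such that, for each $a\in\sigma\mathbb B$, every run of Algorithm 1 has at most $T_\varepsilon(a)$ indices $k\ge1$ with $t_k>\varepsilon$. Moreover:*

1. *$\mathbb E_\sigma T_\varepsilon\le(CL/\sigma)^n\log(2LD/\varepsilon)$;*
2. *for almost every $a\in\sigma\mathbb B$, $T_\varepsilon(a)=O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{3/2}\big)$ as $\varepsilon\to0$;*
3. *if $t_k\le\varepsilon$, then for every $\gamma>0$ the residual $\|u-v\|$ of (1) at $s=x^k+\gamma\eta^k$ is at most $\sqrt{\gamma\varepsilon}$.*

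*Proof.* Since $t_k=F_g(x^k,\eta^k+a)$, identity (3) gives

$$x^k\in S^{2L}_{t_k}(a),\qquad\varphi_a(x^{k+1})\le\varphi_a(x^k)-t_k . \tag{4}$$

From $\eta^0+a\in\partial g(x^1)$ we get, for all $z\in\operatorname{dom}g$,

$$\varphi_a(z)-\varphi_a(x^1)\ge\langle\eta^0,z-x^1\rangle-h(z)+h(x^1)\ge-2LD .$$

Hence $t_k\le2LD$ for all $k\ge1$.

Take $N_t$ from Theorem 6 with $2L$ in place of $L$. By (4), the iterates with $t/2<t_k\le t$ lie in $S_t^{2L}(a)$, and their costs are more than $t/2$ apart. An interval of length $3t$ holds at most six such costs, so there are at most $6N_t(a)$ such indices. We may thus set

$$Y_J:=6\sum_{j=0}^{J-1}N_{2^{1-j}LD},\qquad T_\varepsilon:=Y_{\lceil\log_2(2LD/\varepsilon)\rceil}.$$

*Item 1.* By (2), $\mathbb E_\sigma N_t\le(24C_0L/\sigma)^n$ for every $t$.

*Item 2.* Since $\mathbb E_\sigma Y_J=O(J)$, the series $\sum_{i\ge1}2^{-i}i^{-3/2}Y_{2^i}$ has finite mean. It is therefore finite for almost every $a$. As $Y_J$ is nondecreasing in $J$, this gives $Y_J(a)=O(J\log^{3/2}J)$.

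*Item 3.* Here $u=x^k$ and $\eta^k+a+(u-v)/\gamma\in\partial g(v)$, while $\eta^k+a\in\partial_\varepsilon g(u)$. Adding the two subgradient inequalities gives $\|u-v\|^2\le\gamma\varepsilon$. ∎

The count uses only (4) and the bound on $\varphi_a(x^1)-\inf\varphi_a$. It remains valid if each DCA step is followed by any move that does not increase the cost, such as the linesearch of the boosted DCA [23].

### B. Smoothed complexity of global optimization

We now minimize $\varphi_a$ globally over a set $X$, and write $m(a):=\min_X\varphi_a$.

**Assumption II.** The functions $g,h:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz. The set $X$ is nonempty, compact and convex, with diameter at most $D$.

Algorithm 2 can be run with a bounded number of oracle calls per iteration. In step 1, a subgradient at $x^k$ gives an exact cut. Alternatively, let $v=\operatorname{prox}_{\gamma g}(x^k)$ and $\xi=(x^k-v)/\gamma$. The cut $g(v)+\langle\xi,\cdot-v\rangle$ has error at most $\gamma(L\|\xi\|-\|\xi\|^2)\le\gamma L^2/4$ at $x^k$, so any $\gamma\le\varepsilon/(2L^2)$ is admissible.

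In step 2, function values suffice. One can take

$$h_k(x)=\min\Big\{\sum_{i\le k}\alpha_ih(x^i)+L\Big\|x-\sum_{i\le k}\alpha_ix^i\Big\|\ :\ \alpha\ge0,\ \sum_{i\le k}\alpha_i=1\Big\}.$$

With these choices, step 3 requires no oracle calls.

Since $g_k-h_k\le g-h$, every run satisfies

$$\varphi_a(x^k)-m(a)\le t_k\qquad(k\ge1). \tag{5}$$

Let $I_t:=\{k\ge1: t/2<t_k\le t\}$. The next lemma shows that iterates with comparable gaps have disjoint cells.

**Lemma 10** (Separation). *Suppose that Assumption II holds, $\|a\|\le L$ and $t\ge\varepsilon$. Let $\psi$ be convex and Lipschitz with $\operatorname{int}\operatorname{dom}\psi^*\ne\emptyset$. Apply Definition 4 to*

$$f:=g+h+\Pi+\psi,\qquad\text{where }\Pi:=3L\operatorname{dist}(\cdot,X).$$

*Then, in every run of Algorithm 2, the cells $U(x^k)$, $k\in I_t$, are pairwise disjoint.*

*Proof.* Suppose that the cells of two indices $i<j$ in $I_t$ meet. Write $x:=x^j$, $\hat g:=g_{j-1}$, $\hat h:=h_{j-1}$ and $d:=x^i-x$. By Lemma 5.3, $w:=\|d\|_x\le t/16$. We bound the two parts of $t_j$ separately.

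The function $g-\ell_i$ is a nonnegative summand of $f$. Lemma 5.2 gives

$$g(x)-\hat g(x)\le(g-\ell_i)(x)\le2(g-\ell_i)(x^i)+2w\le\varepsilon/4+2w. \tag{6}$$

For the other part, note that affine minorants of $g$ are $L$-Lipschitz. Thus both $\hat g-\hat h-\langle a,\cdot\rangle$ and $\varphi_a$ are $3L$-Lipschitz. After adding $\Pi$, the minimum of each over $\mathbb R^n$ equals its minimum over $X$.

Pick $\hat\eta\in\partial\hat h(x)$ and $\eta\in\partial h(x)$. Since $x$ solves step 3, for all $z$ we have

$$(g+\Pi)(z)\ge(\hat g+\Pi)(z)\ge\hat g(x)+\hat h(z)-\hat h(x)+\langle a,z-x\rangle\ge g(x)-t+\langle\hat\eta+a,z-x\rangle .$$

By (5), we also have

$$(g+\Pi)(z)\ge m(a)+h(z)+\langle a,z\rangle\ge g(x)-t+\langle\eta+a,z-x\rangle .$$

As $\Pi(x)=0$, both $\hat\eta+a$ and $\eta+a$ lie in $\partial_t(g+\Pi)(x)$. Fact 1.3 then yields $\langle\eta-\hat\eta,d\rangle\le w$. Using $\hat h(x^i)=h(x^i)$ and Lemma 5.1 for $h$,

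$$\hat h(x)\le h(x^i)-\langle\hat\eta,d\rangle\le h(x)+\langle\eta-\hat\eta,d\rangle+w\le h(x)+2w .$$

Together with (6), this gives $t_j\le\varepsilon/4+4w\le t/2$, contradicting $j\in I_t$. ∎

**Theorem 11.** *Suppose that Assumption II holds, and let $0<\sigma\le L$ and $0<\varepsilon\le\sigma D$. There is a Borel function $T_\varepsilon$ such that, for each $a\in\sigma\mathbb B$, every run of Algorithm 2 stops within $T_\varepsilon(a)$ iterations. The returned point $x\in X$ satisfies $\varphi_a(x)\le m(a)+\varepsilon$. Moreover:*

1. *$\mathbb E_\sigma T_\varepsilon\le(CL/\sigma)^{n/2}\log(2\sigma D/\varepsilon)$;*
2. *for almost every $a\in\sigma\mathbb B$, $T_\varepsilon(a)=O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{3/2}\big)$ as $\varepsilon\to0$;*
3. *for every $a\in\sigma\mathbb B$, the number of iterations is also at most $(CLD/\varepsilon)^{n/2}$.*

*Proof.* Correctness follows from (5). The functions $g-\ell_0$ and $h_k-h$ are $2L$-Lipschitz, and their values at $x^0$ are at most $\varepsilon/8$ and $0$ respectively. Hence $t_k\le5LD$. Consider the levels $t=2^j\sigma D$, $j\in\mathbb Z$. Every index with $t_k>\varepsilon$ belongs to $I_t$ for a level with $\varepsilon<t<10LD$. We bound $\#I_t$ in two ways, using two choices of $\psi$ in Lemma 10.

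*A bound for every tilt.* Take $\rho:=t/(2D)$ and $\psi:=\rho\|\cdot-x^0\|$. Then $\partial_t\psi(x)=\rho\mathbb B$ for all $x\in X$. By Lemma 5.1, $|\partial_{2t}\psi|=\omega\rho^n$ on each cell $U(x^k)$. Lemmas 10, 5.4 and 5.5 give

$$\#I_t\cdot\omega\rho^n\le C_0^n\,\omega\,\big((5L+\rho)\rho\big)^{n/2}.$$

Since $t<10LD$, it follows that

$$\#I_t\le C_0^n(20LD/t)^{n/2}. \tag{7}$$

Summing this geometric series over the levels $t>\varepsilon$ proves item 3.

*A bound on average.* Take

$$\psi(x):=\max_{\|b\|\le\sigma}\{m(b)+\langle b,x\rangle\}.$$

This function is convex and $\sigma$-Lipschitz, and it does not depend on $a$. It satisfies $\psi\le g-h$ on $X$ and $\psi^*\le-m$ on $\sigma\mathbb B$. For $k\in I_t$, inequality (5) therefore gives

$$F_\psi(x^k,a)\le\varphi_a(x^k)-m(a)\le t .$$

By Lemma 5.1, $a\in\partial_{2t}\psi(z)$ for all $z\in U(x^k)$. These cells are disjoint, so

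$$\#I_t\le M_t(a):=\mu\{z: a\in\partial_{2t}\psi(z)\}.$$

The function $f$ is $6L$-Lipschitz and does not depend on $a$ either. Tonelli's theorem and Lemma 5.5 yield

$$\mathbb E_\sigma M_t\le\frac1{\omega\sigma^n}\int|\partial_{2t}\psi|\,d\mu\le C_0^n(6L/\sigma)^{n/2}. \tag{8}$$

*Conclusion.* Using (7) for the levels above $\sigma D$, we may set

$$T_\varepsilon(a):=1+3C_0^n(20L/\sigma)^{n/2}+\sum_{\text{levels }\varepsilon<t\le\sigma D}M_t(a).$$

The sum has at most $\log_2(2\sigma D/\varepsilon)$ terms, so (8) proves item 1. The functions $M_t$ do not depend on $\varepsilon$, so item 2 follows exactly as in Theorem 9. ∎

In the classical case $h_k=h$, only (6) is needed in Lemma 10, and one can take $f=g+\psi$. Theorem 11 then holds for every continuous $h$ and every nonempty compact $X$ of diameter at most $D$. This includes mixed-integer feasible sets.

## V. Lower bounds

We allow a method to know $h$, $X$ and $a$, and to access $g$ through the following oracle. A call specifies either a point $y$, or a pair $(s,\gamma)$, in which case $y=\operatorname{prox}_{\gamma g}(s)$. The oracle returns $y$, $g(y)$, $\partial g(y)$ and all higher derivatives of $g$ that exist at $y$. This model covers gradient and quasi-Newton methods on the DC envelope, with arbitrary stepsizes.

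A method is *always correct* if it returns an $\varepsilon$-minimizer of $\varphi_a$ on $X$ for all data satisfying Assumption II and all $a\in\sigma\mathbb B$. A randomized method must do so with probability one. Let $p$ be the convex $1$-Lipschitz function equal to $\frac12\|x\|^2$ on $\mathbb B$ and to $\|x\|-\frac12$ elsewhere.

**Theorem 12.** *Let $X$ be a ball of diameter $D$, and let $0<\sigma\le L/1296$ and $0<\varepsilon\le\sigma D/72$. There are $g,h$ satisfying Assumption II on which, for every $a\in\sigma\mathbb B$, every always correct method makes at least*

$$\Big(\frac{L}{1296\,\sigma}\Big)^{n/2}\log_9\frac{\sigma D}{72\,\varepsilon}\;-\;1$$

*oracle calls (almost surely, if it is randomized).*

*Proof.* After translating and rescaling, assume that $X=\mathbb B$ and $D=2$. Take $g:=Lp$ and $h:=(L-2\sigma)p$. On $X$ we have

$$\varphi_a(x)=m(a)+\sigma\|x-x_\star\|^2,\qquad x_\star:=a/(2\sigma)\in\tfrac12\mathbb B .$$

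Fix a unit vector $e_1$ and let $r_j:=3^{-j}/6$ for $j\ge0$. The open balls $B_j$ with center $x_\star+2r_je_1$ and radius $r_j$ are disjoint and lie in $X$. At least $\log_9\frac{\sigma}{36\varepsilon}$ indices $j$ satisfy $\sigma r_j^2\ge\varepsilon$.

For each such $j$, put $\rho_j:=9r_j\sqrt{\sigma/L}\le r_j/4$. In the ball of radius $r_j/2$ concentric with $B_j$, choose a maximal set of points more than $2\rho_j$ apart. Comparing volumes shows that it has at least

$$\Big(\frac{r_j}{4\rho_j}\Big)^n=\Big(\frac{L}{1296\sigma}\Big)^{n/2}$$

elements. The closed balls of radius $\rho_j$ around these points are disjoint and lie in $B_j$.

We claim that each of these small balls contains either the output or the point $y$ of some call. Suppose that the ball with center $z$ and radius $\rho=\rho_j$ contains neither. Define

$$\chi(x):=\frac{(\rho^2-\|x-z\|^2)_+^2}{8\rho^2},\qquad\tilde g:=g-L\chi .$$

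The function $\chi$ has a Lipschitz gradient. Inside the ball,

$$\nabla^2\chi(x)\preceq\rho^{-2}(x-z)(x-z)^\top\preceq I=\nabla^2p(x).$$

Thus $\tilde g$ is convex. It equals $g$ outside the ball, so it is also $L$-Lipschitz.

Since $\operatorname{prox}_{\gamma g}(s)$ is characterized by a local optimality condition, all calls receive the same answers for $\tilde g$ as for $g$. The method therefore returns the same point, whose modified cost is at least $m(a)$. The modified cost at $z$ is at most

$$m(a)+9\sigma r_j^2-\tfrac{81}{8}\sigma r_j^2<m(a)-\varepsilon .$$

This contradicts correctness and proves the claim. Counting the small balls gives the bound. There are only finitely many alternatives $\tilde g$, so the argument applies to almost every seed of a randomized method. ∎

Taking $\sigma$ to be a large constant multiple of $\varepsilon/D$ shows that Theorem 11.3 also has the right order. The bound on the number of stationary points is tight in the same sense.

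**Remark 13.** Let $g=Lp$ and $\sigma\le L/2$. Choose at least $(L/(4\sigma))^n$ points $z_i\in\frac12\mathbb B$ that are more than $2\sigma/L$ apart, and let $h$ be the maximum of the tangent planes of $g$ at these points. On $\mathbb B$ we have $g-h=\frac L2\min_i\|\cdot-z_i\|^2$. Hence every point $z_i+a/L$ lies in $S_0^L(a)$, for every $a\in\sigma\mathbb B$. This matches the bound $\mathbb E_\sigma N_0\le(CL/\sigma)^n$ from Theorem 6, up to the value of $C$.

## VI. Conclusions

Convexity of the two components is enough to control the near-stationary values of a randomly tilted DC problem at every scale. For almost every tilt, this gives convergence of bounded runs of DCA and of the proximal points of the two-prox method. Under Lipschitz and boundedness assumptions, it gives logarithmic expected complexity for DCA. It also determines the smoothed oracle complexity of certified global optimization, up to a factor $C^n$.

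Three questions remain open here. The bounds for a fixed typical tilt carry an extra $\log\log$ factor, so we have not proved linear convergence for almost every tilt. Theorem 9 counts iterations with a large gap and gives no rate for the last iterate. Finally, we have not shown that the factor $(L/\sigma)^n$ is necessary for DCA.
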